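\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Perr}{P_{\mathrm{err}}}

\begin{document}

\title{A Short Proof that RPA Decodes Low-Order Reed-Muller Codes over BMS Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Fathollahi, Rameshwar and Lalitha (2026) on the Recursive Projection-Aggregation (RPA) decoder with one-dimensional projections. The theorem says that over a fixed binary memoryless symmetric (BMS) channel with Bhattacharyya parameter $Z\in(0,1)$, this decoder has vanishing error probability on Reed-Muller codes of length $2^m$ and order $1\le r<\log_2 m-\log_2\lambda$, where $\lambda=-\ln(1-Z)$. Our proof rests on a double-counting identity, which shows that the inequalities that make first-order decoding succeed also make aggregation succeed. One tail estimate and one union bound then cover the whole decoder. No results on polar codes and no recurrence for error probabilities are needed. The resulting bound also recovers the larger range of orders known for the binary symmetric channel.
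\end{abstract}

\section{Introduction}
The codewords of a Reed-Muller (RM) code are the truth tables of low-degree polynomials over $\F_2$ \cite{reed,muller}. These codes achieve the capacity of the erasure channel \cite{kudekar} and of every binary memoryless symmetric (BMS) channel \cite{reeves,abbesandon}, but the proofs of these facts do not supply efficient decoders.

Classical decoders include Reed's majority logic \cite{reed}, the Fast Hadamard Transform (FHT) for maximum-likelihood (ML) decoding of first-order codes \cite{fht}, and recursive methods such as that of \cite{dumer}. The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{rpa} projects the received word in every direction, decodes the projections recursively, and combines the answers by a weighted vote. In simulations on short low-rate codes it comes close to ML decoding.

Rameshwar and Lalitha \cite{rl} proved that the error probability of RPA decoding over the binary symmetric channel (BSC) vanishes for orders up to about $\log\log n$, where $n$ is the blocklength. Fathollahi, Rameshwar and Lalitha \cite{frl} obtained the corresponding theorem for BMS channels, and theirs is the only earlier proof of it that we know. Related papers treat hard-decision decoding below half the minimum distance \cite{coset,rk}, and an approximate density evolution for a collapsed variant of the decoder \cite{lrg}.

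The proof in \cite{frl} identifies projection with a polar transform of the channel, and imports Ar{\i}kan's inequality for the Bhattacharyya parameter of that transform \cite{polar}. It then makes two probabilistic estimates: one for the FHT decoder, and one for aggregation given that the recursive calls have succeeded. These enter a recurrence, which is unrolled into two kinds of terms that are bounded separately.

We prove the same theorem, over its full stated range, from a single kind of event: that a sum of log-likelihood ratios over an affine hyperplane has the correct sign. These are the sums that the FHT decoder tests. Our observation is that a correctly formed aggregation vote is a positive combination of the same sums (identity \eqref{eq:key}), so aggregation needs no estimate of its own. This yields a deterministic condition for success, valid for any number of iterations. To bound the probability that it fails, we use a second moment that is exactly multiplicative under projection, in place of the polar inequality.

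The other ingredients are not new. The Bhattacharyya tail bound, the union over all projections, and the form of the vote after successful recursive calls appear in \cite{frl}, which builds on \cite{rl}. That a correct estimate survives later iterations is noted for the BSC in \cite[Sec.~IV-B]{rl}, and our handling of signs is the symmetry behind \cite[Prop.~4]{rpa}. Lemma~\ref{lem:moment} is a standard type of calculation with BMS channels (see \cite[Ch.~4]{mct}), and moments of products of soft bits were used to analyze other RM decoders in \cite{dk,dumer}. We prove everything that we use.

\section{Notation and Preliminaries}
\subsection{Notation}
Let $n:=2^m$. Vectors of length $n$ are indexed by $\F_2^m$. For a binary vector $c$, we write $(-1)^cM$ for the vector with entries $(-1)^{c(z)}M(z)$. A \emph{hyperplane} is a set $\{x\in\F_2^m: a\cdot x=b\}$ with $a\ne0$ and $b\in\F_2$. There are fewer than $2n$ hyperplanes, each of size $n/2$. For $v\neq0$, we identify the space of cosets $\{z,z\oplus v\}$ with $\F_2^{m-1}$ by any linear isomorphism.

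\subsection{Reed-Muller Codes}
\begin{definition}
The code $\RM(m,r)$ consists of the functions $c:\F_2^m\to\F_2$ given by polynomials of degree at most $r$.
\end{definition}
We take $1\le r\le m$ throughout. For $v\ne0$, put $c^{(v)}(\{z,z\oplus v\}):=c(z)\oplus c(z\oplus v)$. Then
\begin{equation}\label{eq:degree}
c\in\RM(m,r)\ \Longrightarrow\ c^{(v)}\in\RM(m-1,r-1).
\end{equation}
Indeed, after a linear change of variables, $v$ is the last unit vector. Writing $c=g\oplus x_mh$, with $g,h$ free of $x_m$, gives $c^{(v)}=h$.

\subsection{BMS Channels and RPA Decoding}
A binary-input memoryless channel $W$ is \emph{symmetric} if some involution of its output alphabet exchanges the laws $W(\cdot|0)$ and $W(\cdot|1)$. The log-likelihood ratio (LLR) of an output $y$ is $\ln\frac{W(y|0)}{W(y|1)}$, where $W$ denotes densities if the alphabet is not discrete. Let $\Lambda\in(-\infty,\infty]$ be the random LLR when $0$ is sent. When $1$ is sent, the LLR has the law of $-\Lambda$.

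\begin{definition}
The Bhattacharyya parameter of $W$ is
\[
Z:=\int\sqrt{W(y|0)W(y|1)}\,dy=\E\big[e^{-\Lambda/2}\big].
\]
We also set $\tau:=\tanh(\Lambda/2)$ and $D:=\E[\tau^2]$.
\end{definition}

Every BMS channel is a mixture of BSCs, in the sense that
\begin{equation}\label{eq:mixture}
\text{given }|\tau|=\rho,\quad \tau=\pm\rho\ \text{ with probability }\tfrac{1\pm\rho}{2}.
\end{equation}
To see this, note that $\tau$ is the value at the channel output of $t(y):=\frac{W(y|0)-W(y|1)}{W(y|0)+W(y|1)}$. Under the average of the two output laws, $t$ and $-t$ have the same distribution, and $W(\cdot|0)$ has density $1+t$ with respect to that average.

Algorithm~\ref{alg:rpa} is the decoder of \cite[Alg.~3]{rpa} in the form studied in \cite{frl}: it uses all one-dimensional projections and runs for $N_{\max}\ge1$ iterations. If $L(z)=a$ and $L(z\oplus v)=b$, the \emph{projection} $L^{(v)}$ has the entry $\ln\frac{e^{a+b}+1}{e^a+e^b}$ at $T=\{z,z\oplus v\}$. Equivalently,
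\begin{equation}\label{eq:proj}
\tanh\frac{L^{(v)}(T)}{2}=\tanh\frac{L(z)}{2}\,\tanh\frac{L(z\oplus v)}{2}.
\end{equation}
The FHT decoder returns an ML codeword, that is, a $c\in\RM(m,1)$ that maximizes
\begin{equation}\label{eq:ml}
\prod_z\Big(1+(-1)^{c(z)}\tanh\frac{L(z)}{2}\Big).
\end{equation}
For finite LLRs, this amounts to maximizing $\sum_z(-1)^{c(z)}L(z)$.\footnote{Formulas \eqref{eq:proj} and \eqref{eq:ml} also cover infinite LLRs, as on the erasure channel. Ties, and sums of the form $\infty-\infty$, may be resolved arbitrarily, since neither occurs in the runs covered by Lemma~\ref{lem:good}.} We write $\Perr(\RM(m,r))$ for the probability that Algorithm~\ref{alg:rpa}, given the channel LLRs, fails to return a uniformly chosen transmitted codeword.

\begin{algorithm}[t]
\caption{$\mathrm{RPA}(m,r,L)$}\label{alg:rpa}
\begin{algorithmic}[1]
\If{$r=1$} \Return the FHT decoding of $L$
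\EndIf
\For{$j=1,\dots,N_{\max}$}
\State $\widehat y^{(v)}\gets\mathrm{RPA}(m-1,r-1,L^{(v)})$ for all $v\ne0$
\State For all $z$, aggregate:
\[
\widehat L(z)\gets\frac1{n-1}\sum_{v\ne0}(-1)^{\widehat y^{(v)}(\{z,z\oplus v\})}L(z\oplus v)
\]
\State $L\gets\widehat L$
\EndFor
\State \Return the word with ones exactly where $L(z)<0$
\end{algorithmic}
\end{algorithm}

We need one fact about the effect of projections on the noise.

\begin{lemma}\label{lem:moment}
Let $\tanh(X/2)=\tau_1\cdots\tau_\ell$, where the $\tau_i$ are independent copies of $\tau$. Then
\[
1-D^\ell\ \le\ \E\big[e^{-X/2}\big]\ \le\ 1-D^\ell/2 .
\]
In particular, taking $\ell=1$ gives $D\ge1-Z$.
\end{lemma}
\begin{proof}
Condition on $|\tau_1|,\dots,|\tau_\ell|$, and let $\rho$ be their product. By \eqref{eq:mixture}, $\tau_i$ has conditional mean $|\tau_i|^2$. So $\tau_1\cdots\tau_\ell$ has conditional mean $\rho^2$, and hence equals $\pm\rho$ with probability $(1\pm\rho)/2$. The conditional mean of $e^{-X/2}$ is therefore
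\[
\frac{1+\rho}{2}\sqrt{\frac{1-\rho}{1+\rho}}+\frac{1-\rho}{2}\sqrt{\frac{1+\rho}{1-\rho}}=\sqrt{1-\rho^2},
\]
where the second term is absent if $\rho=1$. This lies between $1-\rho^2$ and $1-\rho^2/2$, and $\E[\rho^2]=D^\ell$.
\end{proof}

\section{Main Result}
The second assertion below is the main theorem of \cite{frl} (Theorem~4 there).

\begin{theorem}\label{thm:main}
Fix a BMS channel with $Z\in(0,1)$, and let $\lambda:=-\ln(1-Z)$. For all $1\le r\le m$ and $N_{\max}\ge1$,
\begin{equation}\label{eq:main}
\Perr(\RM(m,r))\le 4n^r\exp\big(-2^{m-r-1}D^{2^{r-1}}\big).
\end{equation}
Consequently, $\Perr(\RM(m,r))\to0$ as $m\to\infty$, uniformly over $1\le r<\log_2m-\log_2\lambda$.
\end{theorem}

\begin{remark}
The bound \eqref{eq:main} gives a somewhat larger range. Fix $0<\gamma<2\ln2/\ln(1/D)$. For $1\le r\le\log_2(\gamma m)$, we have
\[
2^{m-r-1}D^{2^{r-1}}\ge\frac{(2D^{\gamma/2})^m}{2\gamma m}
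\]
with $2D^{\gamma/2}>1$, so the error probability vanishes. On the BSC with crossover probability $p\in(0,1/2)$, we have $D=(1-2p)^2$, and the condition becomes $\gamma<\ln2/\ln\frac1{1-2p}$. This is the range of \cite[Cor.~III.1]{rl}, which the theorem of \cite{frl} does not recover (see \cite[Remark~1]{frl}).
\end{remark}

\section{Helper Lemmas}
This section is deterministic. We write the input of the decoder as $(-1)^cM$, where $c$ is a codeword and $M$ has entries in $(-\infty,\infty]$. Thus $M(z)>0$ means that coordinate $z$ favors the correct bit. By \eqref{eq:proj}, the projections of $M$ also have entries in $(-\infty,\infty]$, so all the sums below are defined.

\subsection{One Condition for Both Decoding Steps}
\begin{lemma}\label{lem:hyper}
Suppose that $M$ has a strictly positive sum over every hyperplane. Then:
\begin{enumerate}
\item for every $c\in\RM(m,1)$, the FHT decoder maps $(-1)^cM$ to $c$;
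\item $\sum_{x\ne z}M(x)>0$ for every $z\in\F_2^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Any other codeword differs from $c$ on a set $S$ that is a hyperplane or a disjoint union of two hyperplanes. Its likelihood \eqref{eq:ml}, divided by that of $c$, is $\exp(-\sum_{x\in S}M(x))<1$.

(2) For $a\ne0$, let $H_a:=\{x:a\cdot(x\oplus z)=1\}$. None of these hyperplanes contains $z$, and every $x\ne z$ lies in exactly $n/2$ of them. Hence
\begin{equation}\label{eq:key}
\sum_{x\ne z}M(x)=\frac2n\sum_{a\ne0}\ \sum_{x\in H_a}M(x),
\end{equation}
which is positive.
\end{proof}

\subsection{Success of the Full Decoder}
\begin{definition}
The vector $M$ is \emph{$r$-good} if, for $0\le k\le r-1$, every vector obtained from $M$ by $k$ successive projections has a strictly positive sum over every hyperplane of $\F_2^{m-k}$.
\end{definition}

\begin{lemma}\label{lem:good}
If $M$ is $r$-good and $c\in\RM(m,r)$, then $\mathrm{RPA}(m,r,(-1)^cM)=c$.
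\end{lemma}
\begin{proof}
We induct on $r$. The case $r=1$ is Lemma~\ref{lem:hyper}(1), so let $r\ge2$ and $L=(-1)^cM$. Since $\tanh$ is odd, \eqref{eq:proj} gives $L^{(v)}=(-1)^{c^{(v)}}M^{(v)}$. Each $M^{(v)}$ is $(r-1)$-good, so by \eqref{eq:degree} and induction, the recursive calls in the first iteration return $\widehat y^{(v)}=c^{(v)}$. Aggregation then produces $\widehat L=(-1)^c\widehat M$, where
\[
\widehat M(z)=\frac1{n-1}\sum_{x\ne z}M(x)>0
\]
by Lemma~\ref{lem:hyper}(2). Projection preserves positivity of all entries, by \eqref{eq:proj}, so $\widehat M$ is again $r$-good. The same argument thus applies to each later iteration, and the final signs are those of $(-1)^c$.
\end{proof}

\section{Proof of Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the transmitted codeword $c$, and write the vector of channel LLRs as $(-1)^cM$. The entries of $M$ are independent copies of $\Lambda$. By Lemma~\ref{lem:good}, it suffices to bound the probability that $M$ is not $r$-good.

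Fix a sequence of $k\le r-1$ projections and a hyperplane $H$ of $\F_2^{m-k}$. The entries $X_T$ of the projected vector are computed from disjoint sets of $2^k$ entries of $M$. They are therefore independent, and by \eqref{eq:proj} each has the law in Lemma~\ref{lem:moment} with $\ell=2^k$. Since $|H|\ge2^{m-r}$ and $D\le1$, Markov's inequality gives
\begin{align*}
\Pr\Big[\sum_{T\in H}X_T\le0\Big]&\le\prod_{T\in H}\E\big[e^{-X_T/2}\big]\\
&\le\big(1-D^{2^k}/2\big)^{|H|}\\
&\le\exp\big(-2^{m-r-1}D^{2^{r-1}}\big).
\end{align*}
There are at most $\sum_{k=0}^{r-1}n^k\cdot 2n/2^k\le4n^r$ choices of the projections and the hyperplane. A union bound proves \eqref{eq:main}.

Now let $r<\log_2m-\log_2\lambda$, that is, $2^r<m/\lambda$. Lemma~\ref{lem:moment} gives $D\ge e^{-\lambda}$, so $D^{2^{r-1}}\ge e^{-m/2}$. Together with $r\le m$, this turns \eqref{eq:main} into
\[
\Perr(\RM(m,r))\le2^{m^2+2}\exp\Big(-\frac{\lambda}{2m}\Big(\frac{2}{\sqrt e}\Big)^{m}\Big),
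\]
which tends to $0$ because $2>\sqrt e$.
\end{proof}

\end{document}
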